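\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A short proof of the optimal approximation rates\\ for very deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yarotsky proved that, for every $p\in(\frac1\nu,\frac2\nu]$, ReLU networks with $W$ weights and depth $O(W^{p\nu-1})$ approximate any continuous $f:[0,1]^\nu\to\mathbb R$ with uniform error $O(\omega_f(O(W^{-p})))$, where $\omega_f$ is the modulus of continuity. We give a short, self-contained proof of this theorem, including its statements about specific architectures. The approximation is a maximum of cones whose heights are generated by iterating the map $(y,z)\mapsto(y+z,\,4|z|-6)$. The values of $f$ are not quantized, and the network contains no digit extraction, multiplication or median. At the fastest rate $p=\frac2\nu$, the proof needs width $2\nu+5$ in place of the original $2\nu+10$.
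\end{abstract}

\section{Introduction}

Approximation by deep ReLU networks can be much faster than a count of parameters suggests. A model with $W$ parameters that depend continuously on the target cannot approximate all $1$-Lipschitz functions of $\nu$ variables with error $o(W^{-1/\nu})$ \citep{devore1989}. Without continuity, the VC dimension bound of \citet{goldberg1995} rules out only errors $o(W^{-2/\nu})$ for ReLU networks \citep{yarotsky2017}. The main theorem of \citet{yarotsky2018} shows that every exponent in $(\frac1\nu,\frac2\nu]$ is attained, for an arbitrary modulus of continuity and by explicit architectures of nearly minimal depth. Its proof interpolates the function on a coarse grid, quantizes the remainder on a fine grid, and recovers the quantized values by the bit extraction technique of \citet{bartlett1998}.

The theorem has been reproved and extended several times; see \citet{devore2021} for a survey. \citet{yarotsky2020} treat functions of higher smoothness. \citet{shen2020,shen2022} let width and depth vary independently. They approximate the function away from the boundaries of the grid cells, and then obtain a uniform bound from the median construction of \citet{lu2021}. \citet{siegel2023} covers Sobolev and Besov classes with width $25\nu+31$. Most recently, \citet{zhang2026} gives a fixed-width construction with few target-dependent parameters, and \citet{nagler2026} obtains optimal H\"older rates with bounded weights while simplifying several standard components. These proofs share a plan: turn the function into strings of digits, build a subnetwork that reads the digits, and assemble those relevant to the given input.

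In this paper we prove Yarotsky's theorem without these three steps. We use two elementary facts instead. First, every sequence with increments at most $1$ in absolute value stays within distance $2$ of the first coordinate of some orbit of a fixed piecewise linear map of the plane. A narrow network can therefore generate approximate values of the function just by iterating this map. Second, a cone erected at such a value lies below the function, up to a small error, on the \emph{whole} cube. So the network need not find out which value is relevant to its input: it can take the maximum of all the cones.

Section \ref{sec:results} contains the statements, and Section \ref{sec:discussion} compares the argument with earlier ones and credits its ingredients. The proofs, in Sections \ref{sec:prelim} and \ref{sec:proof}, use no outside results.

\section{The results}\label{sec:results}

We work in the setting of \citet{yarotsky2018}. For a continuous $f:[0,1]^\nu\to\mathbb R$, let $\omega_f(r)$ be the largest value of $|f(\mathbf x)-f(\mathbf x')|$ over pairs of points at Euclidean distance at most $r$. Networks are feed-forward. A hidden unit applies $x\mapsto x_+=\max(0,x)$ to an affine function of its inputs, and the single output unit is affine. The coefficients of these affine functions, constant terms included, are the \emph{weights}, and the number of hidden layers is the \emph{depth}.

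A sequence of architectures $\eta_W$ with $W$ weights \emph{achieves the rate} $p$ if, for every $W$ and every $f\in C([0,1]^\nu)$, some choice of the weights in $\eta_W$ gives a function $\widetilde f$ with
\begin{equation}\label{eq:rate}
\|f-\widetilde f\|_\infty\le a\,\omega_f(cW^{-p}),
\end{equation}
where $a$ and $c$ are independent of $W$ and $f$.

Two families of architectures appear in the theorem.
\begin{itemize}
\item In the \emph{narrow fully-connected} architecture of width $H$, each hidden layer has $H$ units, and all connections between consecutive layers are present, and no others. For fixed $H$, its depth $L$ satisfies $W=(H^2+H)L+O(1)$.
\item The \emph{stacked} architecture begins with parallel copies of one block, which depends only on $\nu$. Their outputs are the inputs of a narrow fully-connected network of width $H$ and depth $\lfloor W^{p\nu-1}\rfloor$. The weights not used by this narrow part determine the number of blocks.
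\end{itemize}
In both cases we take the largest such architecture with at most $W$ weights. If exactly $W$ weights are wanted, the few left over can be spent on idle units.

The proof is based on the following property of the map
\begin{equation}\label{eq:F}
F:\mathbb R^2\to\mathbb R^2,\qquad F(y,z)=(y+z,\ 4|z|-6).
\end{equation}

\begin{prop}\label{prop:orbit}
Let $h_0,\ldots,h_T$ be real numbers with $|h_{t+1}-h_t|\le1$ for $0\le t<T$. Then there is an orbit $(y_t,z_t)=F^t(y_0,z_0)$ such that $|y_t-h_t|\le2$ for $0\le t\le T$.
\end{prop}

This is proved in Section \ref{sec:orbit} by running time backwards: at each step there are two preimages to choose from, and one of them moves $y$ in the desired direction. We can now state the main theorem.

\begin{theorem}\label{th:main}
The following statements hold with $a=4$ in \eqref{eq:rate}, and with $c$ depending only on $\nu$, $p$ and the width $H$.
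\begin{enumerate}
\item[a)] Every rate $p\in(\frac1\nu,\frac2\nu]$ is achieved by architectures of depth $O(W^{p\nu-1})$.
\item[b)] The rate $p=\frac2\nu$ is achieved by the narrow fully-connected architectures of any fixed width $H\ge2\nu+5$.
\item[c)] Every rate $p\in(\frac1\nu,\frac2\nu)$ is achieved by stacked architectures of any fixed width $H\ge2^\nu(\nu+2)+\nu+3$.
\end{enumerate}
\end{theorem}

Taking $H=2\nu+10$ in b) and $H=3^\nu(2\nu+10)$ in c) gives all three parts of Theorem 2 of \citet{yarotsky2018}, the main result of that paper. The complementary lower bounds are deduced there from earlier work (Theorem 1): no rate $p>\frac2\nu$ is achievable, and a rate $p>\frac1\nu$ requires discontinuous weight selection and depth at least of order $W^{p\nu-1}/\ln W$. We neither use nor reprove these bounds.

The idea of the proof, which is carried out in Section \ref{sec:proof}, is as follows. We cut the cube into $\sim W$ patches and run a path through a grid of $\sim W^{p\nu-1}$ points in each patch. By Proposition \ref{prop:orbit}, the normalized values of $f$ along the path are generated, up to a bounded error, from one initial condition. We call this initial condition, together with the position of the patch, a \emph{seed}. Given $\mathbf x$, the network loads the seeds of at most $2^\nu$ nearby patches, at a cost of $O(W)$ weights. It then walks along their paths, erects a cone at each grid point, and keeps the largest value that these cones take at $\mathbf x$. This takes $O(W^{p\nu-1})$ layers. There are $\sim W^{p\nu}$ grid points in total, so their spacing is $\sim W^{-p}$, as \eqref{eq:rate} requires.

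\section{Discussion}\label{sec:discussion}

We keep the general layout of \citet{yarotsky2018}: two length scales, a bounded number of stored weights per patch, a deep subnetwork shared among patches, and a division of the patches into classes of well-separated ones. Most of the machinery inside this layout disappears. Proposition \ref{prop:orbit} replaces the quantization, the ternary code and the approximate floor function that reads it. The maximum of cones replaces the triangulation and its spike functions, the summation by parts, and the multiplication by digits. The coarse interpolant and the partition of unity are not needed either. Compared with the proofs that follow \citet{shen2020}, we also avoid computing the address of the fine cell containing the input, and there is no exceptional region to repair by medians. Between patches it is enough to push the cones down, and one additive constant does this.

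The ingredients have precedents. Envelopes of cones go back to the extension formula of \citet{mcshane1934}; for their realization by ReLU networks see \citet{petersen2024}, and for running maxima in narrow networks see \citet{hanin2017}. The closest use of cones that we know is in Appendix B of the preprint \citet{recurrences2026} on fixed ReLU recurrences. It takes a maximum of downward cones over a grid, with quantized heights that are updated incrementally. Traversing a patch through neighboring grid points appears in \citet{yarotsky2020}, who also use a polynomial dynamical system for bit extraction with other activations. The second coordinate of $F$ is a tent map, whose iterates were used for depth separation by \citet{telgarsky2016}. Tracking a function by a greedy choice of signs is familiar from the entropy estimates of \citet{kolmogorov1959} and from sigma-delta modulation \citep{daubechies2003}. The step that we have not seen elsewhere is to make this choice backwards in time among the branches of a tent map, so that the iterates themselves serve as increments and nothing has to be decoded.

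The simplification does not make the approximation numerically stable. The information about $f$ in a patch is still held in a high-precision number $z_0$, through the signs of its iterates, and in this sense Proposition \ref{prop:orbit} is a relative of bit extraction. The choice of signs is where the weights become discontinuous in $f$. Some of our weights are exponentially large in the depth, as in the original proof. We do not recover the later extensions to higher smoothness, arbitrary widths or bounded weights.

\section{Preliminaries and proof of Proposition \ref{prop:orbit}}\label{sec:prelim}

\subsection{Preliminaries}

For vectors we write $\|\mathbf x\|=\max_k|x_k|$, and from now on all distances are taken in this norm.

It is convenient to describe narrow networks by \emph{programs}; this is the usual picture of channels or registers \citep{yarotsky2018,kidger2020}. A program has $R$ real variables, whose initial values are affine functions of the input. It executes a fixed list of \emph{instructions}. Each instruction overwrites one variable by $\max(\ell,\ell')$, where $\ell$ and $\ell'$ are affine functions of the variables; the case $\ell=\ell'$ is an affine assignment. The output is an affine function of the final values.

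\begin{lemma}\label{lem:program}
On a compact set of inputs, a program with $R$ variables and at most $L$ instructions, $L\ge1$, can be implemented by the narrow fully-connected architecture of depth $L$ and any width $H\ge R+1$.
\end{lemma}

\begin{proof}
Adding idle variables and instructions, assume that $H=R+1$ and that there are exactly $L$ instructions. By compactness, all values taken by the variables exceed some constant $-C$. Let $r_1,\ldots,r_R$ be the values just before the $j$th instruction, and let the $j$th layer consist of the $R$ units $(r_i+C)_+=r_i+C$ and the unit $(\ell'-\ell)_+$. Since $\max(\ell,\ell')=\ell+(\ell'-\ell)_+$, the values after the instruction are affine functions of this layer. Hence the next layer, or the output, can be formed from it.
\end{proof}

\subsection{Proof of Proposition \ref{prop:orbit}}\label{sec:orbit}

We construct the orbit backwards from $(y_T,z_T)=(h_T,0)$, maintaining the bounds $|y_t-h_t|\le2$ and $|z_t|\le2$. If they hold at time $t+1$, then
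\[
\delta=y_{t+1}-h_t\in[-3,3],\qquad \rho=\tfrac14(z_{t+1}+6)\in[1,2].
\]
Put $z_t=\rho$ if $\delta\ge0$ and $z_t=-\rho$ otherwise, and put $y_t=y_{t+1}-z_t$. Then $F(y_t,z_t)=(y_{t+1},z_{t+1})$, $|z_t|\le2$, and $|y_t-h_t|=\bigl||\delta|-\rho\bigr|\le2$. \qed

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We approximate the function in one patch in Section \ref{sec:patch}, combine the patches in Section \ref{sec:combine}, and count layers and weights in Section \ref{sec:networks}.

\subsection{The approximation in one patch}\label{sec:patch}

\paragraph{Normalization.}
Fix integers $N,K\ge2$, to be chosen later. Every architecture can output a constant, so we assume that $f$ is not constant. Set
\[
\lambda=\omega_f\Bigl(\frac{\sqrt\nu}{NK}\Bigr)>0,\qquad \Omega=[0,NK]^\nu,\qquad g(\mathbf x)=\frac1\lambda f\Bigl(\frac{\mathbf x}{NK}\Bigr)\quad(\mathbf x\in\Omega).
\]
The values of $g$ at two points within distance $1$ differ by at most $1$. Subdividing a segment, we obtain
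\begin{equation}\label{eq:g}
|g(\mathbf x)-g(\mathbf x')|\le\bigl\lceil\|\mathbf x-\mathbf x'\|\bigr\rceil,\qquad \mathbf x,\mathbf x'\in\Omega.
\end{equation}
We will approximate $g$ on $\Omega$ with error at most $4$.

\paragraph{The envelope of cones.}
List the points of $\{0,\ldots,K\}^\nu$ as $\mathbf v_0,\ldots,\mathbf v_T$, with $T=(K+1)^\nu-1$, so that consecutive points are at distance $1$. (By induction on $\nu$: go through the slices $x_\nu=0,\ldots,K$, using the list for dimension $\nu-1$ alternately forwards and backwards.) For a \emph{seed} $\mathbf s=(\mathbf u,y,z)\in\mathbb R^\nu\times\mathbb R\times\mathbb R$, define
\begin{equation}\label{eq:D}
D(\mathbf x,\mathbf s)=\max_{0\le t\le T}\bigl(y_t-\|\mathbf x-\mathbf u-\mathbf v_t\|\bigr),\qquad\text{where }(y_t,z_t)=F^t(y,z).
\end{equation}

\paragraph{The seed of a patch.}
Cover $\Omega$ by the \emph{patches} $Q_{\mathbf n}=K\mathbf n+[0,K]^\nu$, $\mathbf n\in\{0,\ldots,N-1\}^\nu$. For each $\mathbf n$, the numbers $h_t=g(K\mathbf n+\mathbf v_t)$ satisfy the hypothesis of Proposition \ref{prop:orbit}, by \eqref{eq:g}. Take the resulting orbit and put $\mathbf s_{\mathbf n}=(K\mathbf n,y_0,z_0)$.

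Let $\mathbf x\in\Omega$ and $d_t=\|\mathbf x-K\mathbf n-\mathbf v_t\|$. Since $|y_t-h_t|\le2$ and $|h_t-g(\mathbf x)|\le d_t+1$, we have
\[
g(\mathbf x)-3-2d_t\ \le\ y_t-d_t\ \le\ g(\mathbf x)+3\qquad\text{for all }t.
\]
If $\mathbf x\in Q_{\mathbf n}$, then $d_t\le\frac12$ for some $t$. Consequently,
\begin{equation}\label{eq:patch}
D(\mathbf x,\mathbf s_{\mathbf n})\le g(\mathbf x)+3\ \text{ on all of }\Omega,\qquad
D(\mathbf x,\mathbf s_{\mathbf n})\ge g(\mathbf x)-4\ \text{ on }Q_{\mathbf n}.
\end{equation}

\subsection{The full approximation and its accuracy}\label{sec:combine}

By \eqref{eq:patch}, the function $\max_{\mathbf n}D(\mathbf x,\mathbf s_{\mathbf n})$ is within $4$ of $g$, but it takes $N^\nu$ evaluations of $D$. We now get the same accuracy from $2^\nu$ evaluations.

\paragraph{Selecting the seeds.}
Let $\mathbf e=(\mathbf 0,1,0)$ and $\Lambda=4^T+1$. Adding a constant to $y$ adds the same constant to every $y_t$, and the map $F$ is $4$-Lipschitz. Therefore
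\begin{equation}\label{eq:Dprops}
D(\mathbf x,\mathbf s+b\mathbf e)=D(\mathbf x,\mathbf s)+b\quad(b\in\mathbb R),\qquad
|D(\mathbf x,\mathbf s)-D(\mathbf x,\mathbf s')|\le\Lambda\|\mathbf s-\mathbf s'\|.
\end{equation}
Put $B=\Lambda\max_{\mathbf n}\|\mathbf s_{\mathbf n}\|$ and $\phi_{\mathbf n}(\mathbf x)=(1-\dist(\mathbf x,Q_{\mathbf n}))_+$. For $\mathbf q\in\{0,1\}^\nu$, write $\mathbf n\equiv\mathbf q$ if the two vectors agree modulo $2$, and define
\begin{equation}\label{eq:approx}
\boldsymbol\sigma_{\mathbf q}(\mathbf x)=-B\mathbf e+\sum_{\mathbf n\equiv\mathbf q}\phi_{\mathbf n}(\mathbf x)\,(\mathbf s_{\mathbf n}+B\mathbf e),
\qquad
\widetilde g(\mathbf x)=\max_{\mathbf q\in\{0,1\}^\nu}D(\mathbf x,\boldsymbol\sigma_{\mathbf q}(\mathbf x)).
\end{equation}

\paragraph{Accuracy.}
Fix $\mathbf x\in\Omega$ and $\mathbf q$. Distinct patches of the same parity class are at distance at least $K\ge2$, so at most one of their functions $\phi_{\mathbf n}$ is nonzero at $\mathbf x$. Thus $\boldsymbol\sigma_{\mathbf q}(\mathbf x)=\theta\mathbf s_{\mathbf n}-(1-\theta)B\mathbf e$ for some $\mathbf n\equiv\mathbf q$, with $\theta=\phi_{\mathbf n}(\mathbf x)\in[0,1]$. By \eqref{eq:Dprops} and \eqref{eq:patch},
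\begin{align*}
D(\mathbf x,\boldsymbol\sigma_{\mathbf q}(\mathbf x))
&=D(\mathbf x,\theta\mathbf s_{\mathbf n})-(1-\theta)B\\
&\le D(\mathbf x,\mathbf s_{\mathbf n})+(1-\theta)(\Lambda\|\mathbf s_{\mathbf n}\|-B)\ \le\ g(\mathbf x)+3.
\end{align*}
This holds for every $\mathbf q$, so $\widetilde g(\mathbf x)\le g(\mathbf x)+3$. On the other hand, $\mathbf x$ lies in some patch $Q_{\mathbf n}$. For the class $\mathbf q$ of this patch we have $\boldsymbol\sigma_{\mathbf q}(\mathbf x)=\mathbf s_{\mathbf n}$, so $\widetilde g(\mathbf x)\ge g(\mathbf x)-4$ by \eqref{eq:patch}. Hence the function $\widetilde f(\mathbf x)=\lambda\widetilde g(NK\mathbf x)$ satisfies
\begin{equation}\label{eq:error}
\|f-\widetilde f\|_\infty\le4\,\omega_f\Bigl(\frac{\sqrt\nu}{NK}\Bigr).
\end{equation}

\subsection{Network implementations}\label{sec:networks}

\paragraph{The program.}
We use $2\nu+4$ variables: $\mathbf x$, a seed $\mathbf s=(\mathbf u,y,z)$, a working variable $r$, and a running maximum $m$. Initially $\mathbf x$ is $NK$ times the input, $m$ is the constant $\min_\Omega\widetilde g$, and the other variables are zero. For each $\mathbf q\in\{0,1\}^\nu$ in turn, execute two stages.
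\begin{enumerate}
\item \emph{Load.} Set $\mathbf s\leftarrow-B\mathbf e$. Then, for each $\mathbf n\equiv\mathbf q$:
\[
r\leftarrow\dist(\mathbf x,Q_{\mathbf n}),\qquad r\leftarrow\max(0,1-r),\qquad \mathbf s\leftarrow\mathbf s+r\,(\mathbf s_{\mathbf n}+B\mathbf e).
\]
\item \emph{Scan.} For $t=0,\ldots,T$:
\begin{align*}
r&\leftarrow\|\mathbf x-\mathbf u-\mathbf v_t\|, & m&\leftarrow\max(m,\,y-r),\\
y&\leftarrow y+z, & z&\leftarrow\max(4z-6,\,-4z-6).
\end{align*}
\end{enumerate}
The first stage makes $\mathbf s=\boldsymbol\sigma_{\mathbf q}(\mathbf x)$, and the second replaces $m$ by $\max(m,D(\mathbf x,\boldsymbol\sigma_{\mathbf q}(\mathbf x)))$. At the end $m=\widetilde g(\mathbf x)$, so the output $\lambda m$ is the value of $\widetilde f$ at the input.

Each of the two distances is the maximum of $0$ and $2\nu$ affine functions: these are $Kn_k-x_k$ and $x_k-Kn_k-K$ for the first, and $\pm(x_k-u_k-v_{t,k})$ for the second. It is accumulated in $r$ by $2\nu+1$ instructions. Since $\mathbf s_{\mathbf n}+B\mathbf e$ is a constant vector, an update of $\mathbf s$ consists of $\nu+2$ affine assignments. Altogether the loads take $O(N^\nu)$ instructions and the scans take $O(K^\nu)$, with constants depending only on $\nu$.

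\paragraph{Choice of the scales.}
Given $p\in(\frac1\nu,\frac2\nu]$, let
\[
N=\lfloor\gamma W^{1/\nu}\rfloor,\qquad K=\lfloor\gamma W^{p-1/\nu}\rfloor,
\]
where $\gamma>0$ is a small constant depending only on $\nu$ and $H$. For $W$ at least some $W_0=W_0(\nu,p,H)$ we have $N,K\ge2$ and $NK\ge\gamma^2W^p/4$. Then \eqref{eq:error} gives \eqref{eq:rate} with $a=4$ and any $c\ge4\sqrt\nu/\gamma^2$. For $W<W_0$, the constant $\widetilde f=f(\mathbf 0)$ satisfies \eqref{eq:rate} once $c\ge\sqrt\nu\,W_0^p$. It remains to fit the program into the required architectures for small $\gamma$ and large $W$.

\paragraph{The case $p=\frac2\nu$.}
The program has $2\nu+4$ variables and $O(N^\nu+K^\nu)=O(\gamma^\nu W)$ instructions. The available depth is $W/(H^2+H)-O(1)$, which is enough if $\gamma$ is small. Lemma \ref{lem:program} gives statement b).

\paragraph{The case $p\in(\frac1\nu,\frac2\nu)$.}
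Here the parallel blocks replace the loads. As we have seen, $\phi_{\mathbf n}(\mathbf x)$ is computed with the $\nu+1$ variables $\mathbf x,r$ and $2\nu+2$ instructions. By Lemma \ref{lem:program}, a block of width $\nu+2$ and depth $2\nu+2$ can therefore output any $\phi_{\mathbf n}(\mathbf x)$, and also any coordinate $x_k$. These values are nonnegative, so the output unit of the block may be a ReLU unit. We need $N^\nu+\nu$ such blocks. Each costs $O(1)$ weights, including its $H$ connections to the narrow part, and the rest of the narrow part has $O(W^{p\nu-1})=o(W)$ weights. So for small $\gamma$ the stacked architecture has enough blocks, and we give the surplus ones zero weights.

By \eqref{eq:approx}, the point $\mathbf x$ and all $2^\nu$ seeds $\boldsymbol\sigma_{\mathbf q}(\mathbf x)$ are affine functions of the outputs of the blocks. Take them as initial values of a program, add the variables $r$ and $m$ as before, and scan the seeds one after another. This program computes $\widetilde f$ with $2^\nu(\nu+2)+\nu+2$ variables and $O(K^\nu)=O(\gamma^\nu W^{p\nu-1})$ instructions. For small $\gamma$ there are at most $\lfloor W^{p\nu-1}\rfloor$ instructions, so the program fits into the narrow part by Lemma \ref{lem:program}. This proves c).

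The architectures in b) and c) do not depend on $f$ and have depth $O(W^{p\nu-1})$, which proves a). \qed

\begin{thebibliography}{99}

\bibitem[arXiv:2612.30035(2026)]{recurrences2026}
\emph{Optimal all-time approximation and width separation in fixed ReLU recurrences}. Preprint, arXiv:2612.30035, 2026.

\bibitem[Bartlett et~al.(1998)]{bartlett1998}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10:2159--2173, 1998.

\bibitem[Daubechies and DeVore(2003)]{daubechies2003}
I.~Daubechies and R.~DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Annals of Mathematics}, 158:679--710, 2003.

\bibitem[DeVore et~al.(1989)]{devore1989}
R.~DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63:469--478, 1989.

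\bibitem[DeVore et~al.(2021)]{devore2021}
R.~DeVore, B.~Hanin, and G.~Petrova. Neural network approximation. \emph{Acta Numerica}, 30:327--444, 2021.

\bibitem[Goldberg and Jerrum(1995)]{goldberg1995}
P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

\bibitem[Hanin and Sellke(2017)]{hanin2017}
B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem[Kidger and Lyons(2020)]{kidger2020}
P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov1959}
A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

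\bibitem[Lu et~al.(2021)]{lu2021}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53:5465--5506, 2021.

\bibitem[McShane(1934)]{mcshane1934}
E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem[Nagler(2026)]{nagler2026}
T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem[Petersen and Zech(2024)]{petersen2024}
P.~Petersen and J.~Zech. Mathematical theory of deep learning. arXiv:2407.18384, 2024.

\bibitem[Shen et~al.(2020)]{shen2020}
Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation characterized by number of neurons. \emph{Communications in Computational Physics}, 28, 2020. arXiv:1906.05497.

\bibitem[Shen et~al.(2022)]{shen2022}
Z.~Shen, H.~Yang, and S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 157, 2022. arXiv:2103.00502.

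\bibitem[Siegel(2023)]{siegel2023}
J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2211.14400.

\bibitem[Telgarsky(2016)]{telgarsky2016}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.

\bibitem[Yarotsky(2017)]{yarotsky2017}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem[Yarotsky(2018)]{yarotsky2018}
D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018. arXiv:1802.03620.

\bibitem[Yarotsky and Zhevnerchuk(2020)]{yarotsky2020}
D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:1906.09477.

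\bibitem[Zhang(2026)]{zhang2026}
S.~Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.

\end{thebibliography}

\end{document}
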